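# A short proof of an RIP-based performance guarantee for simultaneous orthogonal matching pursuit, and its exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ signals with joint support of size $K$ be measured without noise by possibly different real matrices. Li, Ma and Fu proved that simultaneous orthogonal matching pursuit (SOMP), which selects indices by summing absolute correlations, recovers the support in $K$ iterations if every matrix satisfies the restricted isometry property (RIP) with $\delta_{K+1}<1/\sqrt{LK+1}$. This paper gives a short proof from the definition of the RIP, the triangle inequality and the Cauchy–Schwarz inequality. Changing one line of the proof gives the exact worst-case threshold for this model, with ties broken arbitrarily. It equals $1/\sqrt{LK+1}$ when $L$ divides $K$ and is strictly larger otherwise.

**Keywords:** Compressed sensing; Simultaneous orthogonal matching pursuit; Multiple measurement vectors; Restricted isometry property

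## 1. Introduction

In the multiple measurement vectors problem, several sparse signals are to be identified together. This paper treats the noiseless model

$$\mathbf y_\ell=\mathbf A_\ell\mathbf x_\ell,\qquad \ell\in\Pi:=\{1,\dots,L\},\tag{1}$$

in which the matrices $\mathbf A_\ell\in\mathbb R^{m\times n}$ may differ. The goal is to find the joint support $\Gamma:=\bigcup_\ell\operatorname{supp}(\mathbf x_\ell)$, whose size is $K\ge1$. A standard greedy method is SOMP [1], which for $L=1$ is orthogonal matching pursuit (OMP).

Guarantees for both methods are often stated through the RIP [2]. The restricted isometry constant $\delta_{K+1}(\mathbf A)$ is the smallest $\delta$ such that

$$(1-\delta)\|\mathbf h\|_2^2\le\|\mathbf A\mathbf h\|_2^2\le(1+\delta)\|\mathbf h\|_2^2\tag{2}$$

for every $\mathbf h$ with at most $K+1$ nonzero entries. For the model (1), write $\delta_{K+1}:=\max_\ell\delta_{K+1}(\mathbf A_\ell)$.

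For OMP, Davenport and Wakin [3] showed that $\delta_{K+1}<1/(3\sqrt K)$ suffices. Mo and Shen [4] and Wang and Shim [5] relaxed this to $1/(\sqrt K+1)$. Mo [6] reached the sharp bound $1/\sqrt{K+1}$, and Wen et al. [7] carried his method over to noisy measurements. Determe et al. [8] proved the bound $1/(\sqrt K+1)$ for SOMP with a common matrix. Different matrices were considered by Xu et al. [9] and Hsieh et al. [10]. In that setting, the main theorem of Li, Ma and Fu [11] says that SOMP recovers $\Gamma$ in $K$ iterations whenever

$$\delta_{K+1}<\frac1{\sqrt{LK+1}}.\tag{3}$$

They also showed that SOMP can fail for any $\delta_{K+1}\in[1/\sqrt{K+1},1)$.

The main purpose here is a simpler proof of the sufficiency of (3), with no additional assumption. The same proof closes the gap between the two bounds above. Define

$$C_{K,L}:=\max\Big\{\sum_{\ell\in\Pi}\sqrt{k_\ell}\ :\ k_\ell\in\mathbb Z_{\ge0},\ \sum_{\ell\in\Pi}k_\ell=K\Big\}.\tag{4}$$

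For the model (1) and Algorithm 1 below, the condition $\delta_{K+1}<1/\sqrt{C_{K,L}^2+1}$ is sufficient, and no larger constant depending only on $K$ and $L$ is.

Section 2 recalls the algorithm. Section 3 contains the results and the whole proof that (3) is sufficient. Section 4 concludes. Section 5 supplies two arguments needed only for the exact threshold.

The notation follows [11]. A prime denotes transposition, and $\mathbf x(i)$ is the $i$th entry of $\mathbf x$. For an index set $S$, the vector $\mathbf x_S$ (or $\mathbf x_{\ell,S}$) keeps the entries in $S$, and the matrix $\mathbf A_S$ keeps the columns in $S$.

## 2. Problem formulation

**Algorithm 1** (SOMP, as in [9, 11]). Start from $\Lambda^0=\emptyset$, $\mathbf x_\ell^0=\mathbf 0$ and $\mathbf r_\ell^0=\mathbf y_\ell$. For $k=0,\dots,K-1$:

- *Match:* $\mathbf z_\ell^{k+1}=\mathbf A_\ell'\mathbf r_\ell^k$ for each $\ell\in\Pi$.
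- *Identify:* choose any index $i^{k+1}$ maximizing the score $\sum_{\ell}|\mathbf z_\ell^{k+1}(i)|$.
- *Merge:* $\Lambda^{k+1}=\Lambda^k\cup\{i^{k+1}\}$.
- *Update:* for each $\ell$, let $\mathbf x_\ell^{k+1}$ minimize $\|\mathbf y_\ell-\mathbf A_\ell\mathbf u\|_2$ over $\operatorname{supp}(\mathbf u)\subseteq\Lambda^{k+1}$, and put $\mathbf r_\ell^{k+1}=\mathbf y_\ell-\mathbf A_\ell\mathbf x_\ell^{k+1}$.

The output is $\Lambda^K$ together with $\{\mathbf x_\ell^K\}_{\ell\in\Pi}$.

The normal equations of the update step give

$$\mathbf z_\ell^{k+1}(i)=0\qquad(i\in\Lambda^k,\ \ell\in\Pi).\tag{5}$$

## 3. RIP analysis of SOMP

### 3.1. Preliminary

The first lemma is the usual spectral restatement of (2); see [12, Chapter 6].

**Lemma 1.** *If $|S|\le K+1$ and $\operatorname{supp}(\mathbf u)\subseteq S$, then*

$$\|(\mathbf u-\mathbf A'\mathbf A\mathbf u)_S\|_2\le\delta_{K+1}(\mathbf A)\,\|\mathbf u\|_2 .$$

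Indeed, the vector on the left is $(\mathbf I-\mathbf A_S'\mathbf A_S)\mathbf u_S$. By (2), the eigenvalues of this symmetric matrix have modulus at most $\delta_{K+1}(\mathbf A)$.

The second lemma is not used for Theorem 1. Its proof is in Section 5.1.

**Lemma 2.** *Let $\mathbf w_1,\dots,\mathbf w_L\in\mathbb R^K$ satisfy $\sum_\ell|\mathbf w_\ell(i)|\le s$ for every $i$. Then $\sum_\ell\|\mathbf w_\ell\|_2\le C_{K,L}\,s$.*

### 3.2. The recovery guarantee

**Theorem 1** (Li, Ma and Fu [11]). *In the model (1) with $|\Gamma|=K$, suppose that $\delta_{K+1}<1/\sqrt{LK+1}$. Then Algorithm 1 returns $\Lambda^K=\Gamma$, however ties are broken.*

**Proof.** Put $\delta=\delta_{K+1}$ and $c=\sqrt{LK}$. By induction, it suffices to show that if $\Lambda^k\subsetneq\Gamma$, then the next index $j=i^{k+1}$ lies in $\Gamma\setminus\Lambda^k$.

The errors $\mathbf u_\ell=\mathbf x_\ell-\mathbf x_\ell^k$ are supported in $\Gamma$, and they are not all zero because $\Lambda^k\ne\Gamma$. The correlations are $\mathbf z_\ell:=\mathbf z_\ell^{k+1}=\mathbf A_\ell'\mathbf A_\ell\mathbf u_\ell$. Since $j$ has the largest score, the Cauchy–Schwarz inequality gives

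$$\sum_\ell\|\mathbf z_{\ell,\Gamma}\|_2\le\Big(L\sum_{i\in\Gamma}\sum_\ell\mathbf z_\ell(i)^2\Big)^{1/2}\le\Big(L\sum_{i\in\Gamma}\Big(\sum_\ell|\mathbf z_\ell(i)|\Big)^2\Big)^{1/2}\le c\sum_\ell|\mathbf z_\ell(j)|.\tag{6}$$

Suppose that $j\notin\Gamma\setminus\Lambda^k$. Lemma 1 with $S=\Gamma\cup\{j\}$ gives, for every $\ell$,

$$\mathbf z_\ell(j)^2+\|(\mathbf u_\ell-\mathbf z_\ell)_\Gamma\|_2^2\le\delta^2\|\mathbf u_\ell\|_2^2,\tag{7}$$

because $\mathbf u_\ell(j)=0$ if $j\notin\Gamma$, while $\mathbf z_\ell(j)=0$ by (5) if $j\in\Lambda^k$. Hence

$$\sum_\ell\|\mathbf u_\ell\|_2\overset{(a)}{\le}\sum_\ell\Big(c\,|\mathbf z_\ell(j)|+\|(\mathbf u_\ell-\mathbf z_\ell)_\Gamma\|_2\Big)\overset{(b)}{\le}\sqrt{c^2+1}\;\delta\sum_\ell\|\mathbf u_\ell\|_2,\tag{8}$$

where (a) is the triangle inequality followed by (6), and (b) is the Cauchy–Schwarz inequality in $\mathbb R^2$ followed by (7). This is impossible, since $\sqrt{c^2+1}\,\delta<1$ and $\sum_\ell\|\mathbf u_\ell\|_2>0$. ∎

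The signals are recovered as well. Once $\Lambda^K=\Gamma$, all residuals vanish, and (2) forces $\mathbf x_\ell^K=\mathbf x_\ell$.

**Remark 1** (Relation to earlier proofs). Viewing the residual as the measurement of a vector supported in $\Gamma$ is a known device [5, 8]. The correlations were already compared with the signal, entry by entry, in [3]. The point of the present proof is that the two terms of (7) are bounded *together*. Bounding them separately would give only $\delta<1/(c+1)$, the form found in [4, 5, 8].

Mo [6] obtained the square root from an identity for

$$\|\mathbf A(\mathbf x+t\mathbf e_j)\|_2^2-\|\mathbf A(t^2\mathbf x-t\mathbf e_j)\|_2^2,\qquad t=\pm\frac{\sqrt{K+1}-1}{\sqrt K},$$

where $\mathbf e_j$ is a coordinate vector. The analysis in [11] uses an analogous parameter and an auxiliary matrix, along with an RIP lemma for projected matrices and a Frobenius-norm lower bound on the correlations. The proof above needs none of these. For $L=1$ it also proves Mo's sufficient condition, without his identity.

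### 3.3. The exact threshold

**Theorem 2.** *In the model (1) with $|\Gamma|=K$, suppose that $\delta_{K+1}<1/\sqrt{C_{K,L}^2+1}$. Then Algorithm 1 returns $\Lambda^K=\Gamma$, however ties are broken.*

**Proof.** Repeat the proof of Theorem 1 with $c=C_{K,L}$. The inequality between the two ends of (6) now follows from Lemma 2 with $\mathbf w_\ell=\mathbf z_{\ell,\Gamma}$ and $s=\sum_\ell|\mathbf z_\ell(j)|$. Nothing else changes. ∎

**Theorem 3.** *Let $K,L\ge1$ and $1/\sqrt{C_{K,L}^2+1}\le\delta<1$. There are matrices $\mathbf A_\ell\in\mathbb R^{(K+1)\times(K+1)}$, each with $\delta_{K+1}(\mathbf A_\ell)=\delta$, and signals with $|\Gamma|=K$, for which an index outside $\Gamma$ has maximal score in the first iteration. Thus $\Lambda^K\neq\Gamma$ for some way of breaking ties. If $\delta>1/\sqrt{C_{K,L}^2+1}$, this index is the only maximizer, so Algorithm 1 necessarily fails.*

The construction is given in Section 5.2.

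**Remark 2.** By concavity of the square root, the maximum in (4) is attained when the $k_\ell$ differ by at most one. Writing $K=qL+\rho$ with $0\le\rho<L$ gives

$$C_{K,L}=(L-\rho)\sqrt q+\rho\sqrt{q+1}.$$

By the Cauchy–Schwarz inequality, $C_{K,L}\le\sqrt{LK}$, with equality exactly when $L$ divides $K$. So the bound (3) is optimal exactly in that case. For every $L\ge K$, the threshold is $1/\sqrt{K^2+1}$.

**Remark 3.** Corollary 1 of the arXiv version of [10] states, without proof, that $\delta_{K+1}<1/(\sqrt K+2)$ suffices for this model and algorithm. Theorem 3 shows that this cannot hold in general. For $K=L=4$, SOMP can fail at $\delta=0.245$, which lies strictly between $1/\sqrt{17}$ and $1/4$.

## 4. Conclusion

The guarantee (3) of Li, Ma and Fu follows from the three estimates (6)–(8). Only (6) depends on how the scores combine the $L$ measurement vectors. Using the best constant there gives the exact worst-case threshold $1/\sqrt{C_{K,L}^2+1}$ for noiseless support recovery in $K$ iterations of Algorithm 1, when the matrices may differ.

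## 5. Proofs

### 5.1. Proof of Lemma 2

The case $s=0$ is trivial, so let $s>0$. Regard the $\mathbf w_\ell$ as the columns of a $K\times L$ matrix. The hypothesis places each row in the $\ell_1$ ball of radius $s$. The function $\sum_\ell\|\mathbf w_\ell\|_2$ is convex, so its maximum over this product of balls is attained at a vertex.

At a vertex, each row has exactly one nonzero entry, equal to $\pm s$. If $k_\ell$ of these entries lie in column $\ell$, then $\sum_\ell k_\ell=K$ and the function equals $s\sum_\ell\sqrt{k_\ell}\le C_{K,L}\,s$. ∎

### 5.2. Proof of Theorem 3

The construction adapts the matrix of Mo [6, Theorem III.2] to each block of a partition. For OMP, counterexamples over the range $1/\sqrt{K+1}\le\delta<1$ are due to Wen, Zhu and Li [13].

Let $k_1,\dots,k_L$ attain the maximum in (4). Split $\Gamma=\{1,\dots,K\}$ into disjoint, possibly empty, blocks of these sizes. Let $\mathbf x_\ell\in\mathbb R^{K+1}$ be the indicator vector of the $\ell$th block. Choose unit vectors $\mathbf v_\ell\in\mathbb R^K$ with $\mathbf x_{\ell,\Gamma}=\sqrt{k_\ell}\,\mathbf v_\ell$, and put $\beta=\sqrt{1-\delta^2}$. Define

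$$\mathbf A_\ell=\begin{bmatrix}\beta\mathbf I_K&\delta\mathbf v_\ell\\ \mathbf 0'&1\end{bmatrix},\qquad\text{so that}\qquad \mathbf A_\ell'\mathbf A_\ell-\mathbf I=\delta\begin{bmatrix}-\delta\mathbf I_K&\beta\mathbf v_\ell\\ \beta\mathbf v_\ell'&\delta\end{bmatrix}.$$

On the plane with orthonormal basis $(\mathbf v_\ell',0)'$ and $\mathbf e_{K+1}$, the matrix $\mathbf A_\ell'\mathbf A_\ell-\mathbf I$ acts as

$$\delta\begin{bmatrix}-\delta&\beta\\ \beta&\delta\end{bmatrix},$$

whose eigenvalues are $\pm\delta$. On the orthogonal complement it acts as $-\delta^2\mathbf I$. Therefore $\delta_{K+1}(\mathbf A_\ell)=\delta$.

In the first iteration,

$$\mathbf z_\ell^1=\mathbf A_\ell'\mathbf A_\ell\mathbf x_\ell=\begin{bmatrix}\beta^2\mathbf x_{\ell,\Gamma}\\ \beta\delta\sqrt{k_\ell}\end{bmatrix}.$$

Each index in $\Gamma$ lies in exactly one block, so its score is $\beta^2$. The index $K+1$ has score $\beta\delta\,C_{K,L}$. Finally, $\delta\,C_{K,L}\ge\beta$ is equivalent to $\delta^2(C_{K,L}^2+1)\ge1$, and the same holds with strict inequalities. ∎

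Taking instead $k_1=K$, all other $k_\ell=0$ and all $\mathbf v_\ell=\mathbf v_1$ gives a single common matrix. The same calculation then shows that SOMP can fail for every $\delta\in[1/\sqrt{K+1},1)$, which is the negative result of [11].
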